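# The number of comparisons needed for the robust scale estimator $S_n$

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the exact computation of the scale estimator $S_n$ from $n$ i.i.d. observations, of which an adversary may replace $t$. Over all distributions and adversaries, the minimax expected number of comparisons is $n\log_2(\sqrt n+t)+O(n\log\log n)$. This is half the cost of sorting when $t=0$, and the full cost when $t$ is proportional to $n$. The upper bound is attained by a randomized algorithm that knows neither the distribution nor $t$. The lower bound holds for error-free randomized algebraic decision trees of bounded degree, at a distribution depending on $n$ and $t$.

## 1. INTRODUCTION

The estimator $S_n=1.1926\,\mathrm{med}_i\,\mathrm{med}_j|x_i-x_j|$ of Rousseeuw and Croux (1993) has the same 50% breakdown point as the median absolute deviation, and a higher gaussian efficiency. Croux and Rousseeuw (1992) showed how to compute it in $O(n\log n)$ time. They sort the data, and then find each inner median by a search adapted from Shamos (1976). The median absolute deviation needs no sorting, so one may ask how much of it $S_n$ really requires.

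Later algorithmic work has concentrated on the companion estimator $Q_n$ in moving windows (Cafaro et al. 2021, Nunkesser 2026). Johnson and Kashdan (1978) gave lower bounds for selection among pairwise sums, but these do not concern nested medians. We know of no published lower bound for $S_n$, nor of a published exact algorithm that needs fewer comparisons than sorting at every distribution.

We answer the question in the model behind the breakdown point, where $t$ observations are replaced by arbitrary values. The minimax cost turns out to be that of splitting the data into $\sqrt n+t$ ordered groups of equal size. In particular, half of the sorting can be omitted at any i.i.d. sample, without conditions on the distribution. This remains true with $\sqrt n$ outliers, whereas any fixed percentage of outliers can take the whole saving away. Both bounds exploit the way $S_n$ depends on which intervals of a given length contain half of the data.

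## 2. THE ESTIMATOR AND ITS COST

Put $h=[n/2]+1$ and $m=[(n+1)/2]$, so that $h+m=n+1$. Let $f_i$ be the $h$-th smallest of the $n$ numbers $|x_i-x_j|$, and let $S$ be the $m$-th smallest of $f_1,\dots,f_n$. Then $S_n$ is $S$ times a factor depending only on $n$. We write $\log$ for the base 2 logarithm, put $L=\log n$, and assume that $n$ is sufficiently large.

**Algorithms:** A *comparison* finds the sign of a polynomial in $x_1,\dots,x_n$ of degree at most $\delta$, where $\delta\ge1$ is fixed. A deterministic algorithm is a decision tree of comparisons. Each leaf names a pair $(a,b)$ such that $S=x_a-x_b$ for every input reaching it. A randomized algorithm is a random choice of such a tree, so it never returns a wrong value. Our algorithm, like that of Croux and Rousseeuw, only needs $\delta=1$.

**Samples:** Let $0\le t\le n$. A random vector $x$ is a *$t$-contaminated sample* if it differs in at most $t$ coordinates from a vector $X$ of $n$ i.i.d. observations. Their distribution $F$ is arbitrary and may have atoms. The replacements may depend on all of $X$, but not on the random choices of the algorithm. For $t=n$ this covers every input.

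**Proposition 1.** *There is a randomized algorithm, not depending on $F$ or $t$, whose expected number of comparisons at any $t$-contaminated sample is at most*
$$n\log(\sqrt n+t)+O(n\log\log n).$$

**Proposition 2.** *For each $n$ and $t$ there is a $t$-contaminated sample, with an absolutely continuous $F$ depending on $n$ and $t$, at which the expected number of comparisons of any randomized algorithm is at least*
$$n\log(\sqrt n+t)-O(n\log\log n).$$

The same quantity $\sqrt n+t$ governs the work that remains once the data are sorted.

**Proposition 3.** *If a $t$-contaminated sample is given as a sorted array, a randomized algorithm computes $S$ in expected time $O((\sqrt n+t)L^8)$. Conversely, consider any error-free algorithm that reads entries of a sorted array and makes comparisons of the entries read. At the sample of Proposition 2, its expected number of readings and comparisons is at least $(\sqrt n+t)/L^{O(1)}$.*

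The constants in the lower bounds depend only on $\delta$, and all other constants are absolute.

## 3. THE ALGORITHM

**Sorted data:** Denote the ordered observations by $y_1\le\dots\le y_n$, number the $f_i$ accordingly, and put $z_k=y_{k+h-1}$ for $1\le k\le m$. We have $f_i\le r$ exactly when $[y_i-r,y_i+r]$ contains $h$ consecutive observations. Therefore
$$f_i\le r\iff y_i\in\bigcup_{k=1}^m I_k,\qquad I_k=[z_k-r,\;y_k+r].\tag{1}$$
The interval $I_k$ is nonempty exactly when
$$W_k(r)=\#\{j\le m;\ z_j\le y_k+2r\}-k$$
is nonnegative. Note that $W_{k+1}\ge W_k-1$. The running time will depend on how often this sequence can visit a single level, that is, on
$$\Lambda=\max_{r\ge0}\ \max_{v}\ \#\{k\le m;\ W_k(r)=v\}.$$

**Lemma 1.** *From any sorted array, $S$ can be computed in expected time $O(\Lambda L^3)$ without knowing $\Lambda$.*

*Proof.* We first construct $\{i;\ f_i\le r\}$ for a given $r\ge0$. Starting from $\{1,\dots,m\}$, we treat a dyadic block of indices $\{k,\dots,k'\}$ as follows.

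(a) If $z_{k'}\le y_k+2r$, all intervals of the block contain $y_k+r$. We report their union $[z_k-r,\,y_{k'}+r]$.

(b) If $z_k>y_{k'}+2r$, all intervals of the block are empty. We discard it.

(c) Otherwise we split the block and treat both parts.

A block of length one always falls under (a) or (b). A block of length $d$ in case (c) satisfies $W_k<d$ and $W_{k'}>-d$.

To count the latter blocks, truncate the values of $W$ to $[-2d,2d]$. At most $5d\Lambda$ indices have $|W_j|\le2d$. The truncated sequence can only descend from such an index, and only by one unit. Its total ascent is thus at most $5d\Lambda+4d\le9d\Lambda$. In a block of case (c), either all $d$ indices have $|W_j|\le 2d$, or the truncated sequence ascends by at least $d$. Hence at most $14\Lambda+1$ blocks are split at each dyadic length, allowing for one incomplete block.

In total we report $O(\Lambda L)$ intervals, with ordered endpoints. By (1), binary searches for these endpoints give $\{i;\ f_i\le r\}$ as an ordered list of $O(\Lambda L)$ index intervals, in time $O(\Lambda L^2)$. The set $\{i;\ f_i<r\}$ is empty for $r=0$. For $r>0$ we obtain it by resolving all equalities as they would be resolved at a slightly smaller radius, so the same bound applies.

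We now carry out randomized selection among the $f_i$. The candidates form a set $\{i;\ r_-<f_i<r_+\}$, initially with $r_\pm=\pm\infty$. Draw a candidate uniformly from the list of index intervals. Compute its value $r=f_i$ in $O(L)$ time as in Croux and Rousseeuw (1992), and construct the two sets above. Their sizes tell whether $S=r$, $S<r$ or $S>r$. In the last two cases we replace $r_+$ or $r_-$ by $r$. The candidates are always the difference of two lists, so a round takes $O(\Lambda L^2)$ time. Each round removes a fixed fraction of the candidates with probability bounded away from zero, so the expected number of rounds is $O(L)$. ∎

In Section 4 we show that every $t$-contaminated sample satisfies
$$E\Lambda=O\big((\sqrt n+t)L^5\big).\tag{2}$$
Together with Lemma 1, this gives the upper bound in Proposition 3.

**Unsorted data:** We compute an order statistic only when it is requested. For this we use Theorem 1 of Barbay et al. (2012), which builds on Kaligosi et al. (2005). It provides a randomized procedure answering any $q$ requests for order statistics of an unsorted array, presented one at a time, with an expected number of comparisons at most
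$$\sum_j \Delta_j\log(n/\Delta_j)+O(n)\ \le\ n\log(q+1)+O(n).\tag{3}$$
Here the $\Delta_j$ are the gaps into which the requested ranks divide the array. We break ties by index.

*Proof of Proposition 1.* Run the algorithm of Lemma 1 on top of this procedure. If it has not finished after $n$ of its own steps, we request all order statistics and use
$$f_i=\min_k\,\max(y_i-y_k,\ z_k-y_i).$$
The minimum is attained next to the position of $2y_i$ in the sorted sequence $(y_k+z_k)$. One merge and one selection then give $S$ with $O(n)$ comparisons.

Let $T$ be the number of steps that the algorithm of Lemma 1 would take without interruption. At most $\min(T,n)$ distinct ranks are requested, and $O(n)$ comparisons are made outside the procedure. By (3) and Jensen's inequality, the expected total is at most $n\log(ET+1)+O(n)$. Finally, $ET=O((\sqrt n+t)L^8)$ by (2). ∎

## 4. THE NUMBER OF VISITS TO A LEVEL

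For clean data, $W$ is essentially a random walk with an arbitrary drift determined by $F$. The adversary sees the whole path, and may add to it a function of total variation $O(t)$. We must therefore bound the length of subsequences with small total variation (the sum of the absolute differences of successive terms).

The closest result is that of Angel, Balka and Peres (2017). They bounded increasing subsequences by $n^{1/2+o(1)}$ for walks with centered i.i.d. steps of finite variance. We borrow their idea of accounting for variation at successive scales. To handle the drift, we compare the numbers of visits to nearby levels directly.

**Lemma 2.** *Let $1\le p,N\le n$ and fix $s_1\le\dots\le s_p$. Let $Z(s)$ count the values at most $s$ in an i.i.d. sample of size $N$, and put $w_k=Z(s_k)-k$. With probability $1-O(n^{-7})$, every subsequence of $w$ has $O((\sqrt n+V)L^5)$ terms, where $V$ is its total variation.*

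*Proof.* For an interval of indices $J$, put $\ell_J(v)=\#\{k\in J;\ w_k=v\}$. We first show that with the stated probability
$$\ell_J(v)\le(1+C/L)\,\ell_J(v')+C|v-v'|L^4\tag{4}$$
for all $J$ and all integers $v,v'\in[-2n,2n]$, where $C$ is an absolute constant.

Let $\Pi$ be a Poisson process of rate one, and put $\tau_k=EZ(s_k)$. Given $\Pi(N)=N$, which has probability at least $1/(e\sqrt N)$, the sequence $\Pi(\tau_k)$ is distributed as $Z(s_k)$. There are $O(n^4)$ triples $(J,v,v')$. It thus suffices to take $w_k=\Pi(\tau_k)-k$, and to show that (4) fails with probability $O(n^{-12})$ for a fixed triple with $d=|v-v'|\ge1$.

Put $D=d^2L^4$. For $i\ge0$, let $\xi_i$ and $\xi_i'$ count the visits to $v$ and $v'$ in the block
$$\{k\in J;\ iD\le\tau_k<(i+1)D\}.$$
Let $\mathcal G_i$ be the history of $\Pi$ up to time $\max(0,(i-1)D)$. Put $E_i=E(\xi_i|\mathcal G_i)$ and $E_i'=E(\xi'_i|\mathcal G_i)$. We write $\pi_\mu$ for the Poisson probabilities with mean $\mu$.

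*Concentration.* Given a visit at $k$ and the history up to $\tau_k$, a return at $k+j$ requires an increment of exactly $j$. By Stirling's formula, the expected number of returns within the block is at most
$$\sum_{j\ge1}\max_{\mu\le D}\pi_\mu(j)\le\sum_{1\le j\le D}j^{-1/2}+\sum_{j>D}\pi_D(j)\le\beta,\qquad\beta=2\sqrt D+1.$$
In particular $E_0\le\beta+1$. Conditioning on successive visits, as in Kac's moment formula, gives
$$E\Big[\binom{\xi_i}{u}\,\Big|\,\mathcal G_i\Big]\le\beta^{u-1}E_i\qquad(u\ge1),$$
and likewise for $\xi_i'$. Put $\theta=1/(\beta L)$. The binomial expansion and the inequality $(1-\theta)^\xi\le1-\theta\xi+\theta^2\binom\xi2$ yield
$$E\big[(1+\theta)^{\xi_i}|\mathcal G_i\big]\le e^{\theta E_i/(1-1/L)},\qquad E\big[(1-\theta)^{\xi'_i}|\mathcal G_i\big]\le e^{-\theta(1-1/L)E'_i}.$$

Divide each of these powers by its bound. Since $\xi_i$ and $\xi_i'$ are $\mathcal G_{i+2}$-measurable, the product of either quotient over all even $i$, or over all odd $i$, has expectation at most one. Apply Markov's inequality to these four products, noting that $L/\theta=O(dL^4)$. With probability at least $1-4n^{-12}$ we obtain
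$$\begin{aligned}\ell_J(v)&\le(1+O(1/L))\sum_i E_i+O(dL^4),\\ \sum_i E_i'&\le(1+O(1/L))\,\ell_J(v')+O(dL^4).\end{aligned}\tag{5}$$

*Comparing the expectations.* Let $k$ lie in a block with $i\ge1$. Given $\mathcal G_i$, the variable $w_k$ is a constant plus a Poisson variable with mean $\mu\ge D$. For $|j-j'|=d$ we have
$$\pi_\mu(j)\le(1+O(1/L))\,\pi_\mu(j')+1/n.$$
Indeed, if $|j-\mu|>L\sqrt\mu$, Chernoff's bound gives $\pi_\mu(j)\le2e^{-L^2/4}\le1/n$. Otherwise, each of the $d$ ratios $\pi_\mu(u)/\pi_\mu(u-1)=\mu/u$ between $j$ and $j'$ is $1+O(L/\sqrt\mu)$, and $dL/\sqrt\mu\le1/L$. Summing over $k$ gives
$$\sum_i E_i\le(1+O(1/L))\sum_i E_i'+\beta+2.$$
With (5), this proves (4).

*Subsequences.* Return to the original $w$, whose values lie in $[-n,n]$, and suppose that (4) holds throughout. One of the levels $v+1,\dots,v+\lceil\sqrt n\,\rceil$ is visited at most $\sqrt n$ times, so (4) implies
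$$\ell_J(v)=O(\sqrt nL^4).\tag{6}$$

Take a subsequence of total variation $V$, where we may assume $V<n$. At scale $i\ge0$, group its terms according to $[u/2^i]$, where $u$ is the variation accumulated up to that term. For a group $g$, let $J_g$ be the index interval it spans and $v_g$ its first value. Put $\Psi_i=\sum_g\ell_{J_g}(v_g)$.

At scale 0 each group is constant, so the subsequence has at most $\Psi_0$ terms. As long as $2^i\le V$, there are at most $2V/2^i$ groups. Each lies in a group of the next scale, whose first value differs from its own by less than $2^{i+1}$. The intervals $J_g$ at one scale are disjoint, so (4) gives
$$\Psi_i\le(1+C/L)\Psi_{i+1}+4CVL^4.$$
After at most $L+1$ scales we have $2^i>V$. There is then a single group, to which (6) applies. Hence $\Psi_0=O(\sqrt nL^4+VL^5)$. ∎

*Proof of (2).* Fix indices $a$ and $b$, possibly equal, and delete $X_a$ and $X_b$ from the clean sample. Split what remains into the multiset $A$ of its $[n/2]$ smallest values and the multiset $B$ of the others. Put
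$$w_k^{ab}=\#\{z\in B;\ z\le A_{(k)}+X_a-X_b\}-k.$$
Write $X_j=F^{-1}(U_j)$ with independent uniform $U_j$. Condition on $U_a$, $U_b$ and the $[n/2]$ smallest remaining $U_j$. Then $B$ is an i.i.d. sample and the thresholds are fixed. With probability $1-O(n^{-5})$, the conclusion of Lemma 2 therefore holds for all $w^{ab}$ simultaneously.

Now take any $r\ge0$ and any level $v$. Choose $(a,b)$ such that $X_a-X_b$ is the largest clean difference not exceeding $2r$. Replacing $X_a-X_b$ by $2r$ does not change $w^{ab}$.

The multisets $\{y_1,\dots,y_m\}$ and $\{z_1,\dots,z_m\}$ arise from $A$ and $B$ by $O(t+1)$ insertions and deletions. Among the indices with $W_k(r)=v$, discard the $O(t+1)$ for which $y_k$ was inserted. Each remaining $y_k$ has a rank $k^*$ in $A$, increasing with $k$. The difference $w^{ab}_{k^*}-W_k(r)$ is a signed sum of four counts: the insertions and deletions in $A$ that precede this element, and the insertions and deletions in $B$ that are at most $y_k+2r$. Each count is monotone in $k$ and is $O(t+1)$.

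The $w^{ab}_{k^*}$ thus form a subsequence of total variation $O(t+1)$, and $\Lambda=O((\sqrt n+t)L^5)$. On the exceptional event we use $\Lambda\le n$. ∎

## 5. THE LOWER BOUND

We construct data in which $f_i$ alternates about $\sqrt n+t$ times, up to logarithmic factors, between values below and above $S$. A correct algorithm must keep the two kinds of observations apart, and this locates the inner half of the data. It must also control how many points enter the window $[x_i-S,x_i+S]$ at each alternation, and this locates the outer half.

Counting connected components of leaves is a classical method (Steele and Yao 1982, Ben-Or 1983). We use the bound of Warren (1968), which is sharp enough to preserve the leading constant.

**The sites:** Put
$$\varepsilon=\frac{L^3}{\sqrt n+t},\qquad M=2\Big[\frac1{\varepsilon L}\Big],\qquad r=20M-\tfrac12.$$
Then $M\varepsilon\le2/L$, $\varepsilon n\ge L^3/2$ and
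$$\log M=\log(\sqrt n+t)-O(\log\log n).\tag{7}$$
Define $\gamma=5(M+1)\varepsilon$, and determine $\alpha$ and $\omega$ from
$$2\alpha+\gamma=\tfrac12-5\varepsilon,\qquad \alpha=M(\omega+2\varepsilon).$$
Thus $\omega\sim1/(4M)$, and in particular $\omega>\varepsilon$. Table 1 defines a symmetric discrete distribution $P$, in which each open half-line has mass $\frac12-\varepsilon$.

Table 1: The sites of $P$. Light and heavy sites are called inner sites.

| kind | position | mass of each site |
|---|---|---|
| origin | $0$ | $2\varepsilon$ |
| light | $\pm(10M+k)$, $k$ even, $-M\le k\le M$ | $2\varepsilon$ |
| heavy | $\pm(10M+k)$, $k$ odd, $-M<k<M$ | $\omega$ |
| pivot | $\pm17M$ | $\gamma$ |
| outer | $\pm(30M+k)$, $k$ even, $-M\le k<M$ | $\omega+2\varepsilon$ |
| far | $\pm(17M+r)$ | $2\varepsilon$ |

A pivot and the far site on its side are at distance $r$. Every other distance between sites differs from $r$ by at least $\frac12$. The mass within distance $r$ of a nonnegative site is as follows.

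* The window around $10M+k$ contains the origin, the positive pivot and all positive inner sites, with mass $\alpha+4\varepsilon+\gamma$. It also contains the inner sites $-10M+k'$ with $k'>k$ and the outer sites $30M+k'$ with $k'<k$. These have mass $\alpha$ for even $k$ and $\alpha+2\varepsilon$ for odd $k$. The total is $\frac12-\varepsilon$ at a light site and $\frac12+\varepsilon$ at a heavy site.
* The window around the origin has mass $\frac12+\varepsilon+\gamma$.
* The window around the pivot has mass $\frac12-\varepsilon$ without the far site and $\frac12+\varepsilon$ with it.
* The window around an outer or far site contains only positive sites, so its mass is at most $\frac12-\varepsilon$.

A *labeling* $\sigma$ assigns a site $\sigma_i$ to each index $i$. It is *balanced* if, in every interval, the number of $\sigma_i$ differs by at most $\varepsilon n/2$ from $n$ times the mass. Every site is then occupied. The *box* of $\sigma$ is $\{x;\ |x_i-\sigma_i|<1/20\text{ for all }i\}$. In the box of a balanced labeling we have
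$$\begin{aligned}f_i&<r-0.4&&\text{at the origin and at heavy sites,}\\ |f_i-r|&<0.1&&\text{at pivots,}\\ f_i&>r+0.4&&\text{at all other sites.}\end{aligned}\tag{8}$$

The first line covers fewer than $m$ indices, because $[-11M,11M]$ has mass $\frac12+\varepsilon-\gamma$. The first two lines cover at least $m$ indices, because $[-17M,17M]$ has mass $\frac12+\varepsilon+\gamma$ and the light sites carry at most $\gamma n$ indices. Hence $|S-r|<0.1$. Any pair with $S=x_a-x_b$ therefore consists of a pivot index and a far index.

**The labelings in one leaf:** Take a deterministic algorithm, and omit all tests of the zero polynomial. Call a leaf *open* if no comparison on its path has outcome zero.

**Lemma 3.** *The set $R$ of inputs reaching an open leaf of depth at most $nL$ meets the boxes of at most $2^{O(n\log\log n)}$ balanced labelings.*

*Proof.* Warren's theorem states that the zero sets of $s\ge n$ polynomials of degree at most $\delta$ cut $\mathbb R^n$ into at most $(4e\delta s/n)^n$ connected components. Intersect $R$ with any product of open intervals, and fix any of the coordinates. Treating the fixed coordinates as dummy variables and taking $s=\lceil nL\rceil+2n$, we see that the result has at most
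$$\Gamma=2^{O(n\log\log n)}$$
components. We count the labelings in three steps.

*Step 1: the type.* Call an index a *marker* if its site is neither heavy nor outer. A balanced labeling has at most $n_0=O(M\varepsilon n)=O(n/L)$ markers. Its *type* records the site of each marker. For the other indices, it records only the sign of the site and whether it is heavy or outer. There are at most $5^n(2M+7)^{n_0}=2^{O(n)}$ types.

Fix the type of a balanced labeling whose box meets $R$. Let $\Omega$ be the open set in which each marker is within $1/20$ of its site, and each other coordinate is within $1/20$ of the interval spanned by its possible sites. Let $(a,b)$ be the pair named by the leaf, and put $\rho(x)=x_a-x_b$. Since $a$ and $b$ are a pivot index and a far index, $|\rho-r|<0.1$ on $\Omega$. The far index has $f_i>\rho$ on $\Omega$, because its window only reaches indices on its own side of the origin, and there are fewer than $h$ of these.

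*Step 2: the heavy indices.* Call the hyperplanes $\{x_i-x_j=\rho(x)\}$, with $i\ne j$ and $(i,j)\neq(a,b)$, *walls*. Different ordered pairs give different walls. Indeed, the coefficient vectors of the forms $x_i-x_j$ lie on a sphere, so no three are collinear. Call a point *generic* if it lies on no wall, and put
$$G(x)=\{i;\ f_i<\rho\}=\big\{i;\ \#\{j;\ |x_i-x_j|<\rho\}\ge h\big\}.$$

At a generic point of $R\cap\Omega$, the equality $f_i=\rho$ is only possible for $i\in\{a,b\}$, and the far index is excluded. Since $S=\rho$, exactly one $f_i$ equals $S$. Hence $|G(x)|=m-1$.

Crossing a single wall changes the relation $|x_i-x_j|<\rho$ for only one unordered pair. The sets $G$ on its two sides are thus nested, and having the same size they are equal. Any two generic points of a connected open set can be joined within it by a path crossing one wall at a time. It follows that
$$G\text{ is constant on the generic points of each component of }R\cap\Omega.\tag{9}$$
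If a component meets the box of a balanced labeling of our type, then by (8) its set $G$ contains all heavy indices and no light ones.

Suppose that it meets two such boxes, and that they give different sites to a heavy index $i$. Some index $j$ occupies a light site between these two sites. By connectedness, the component meets the hyperplane $\{x_i=x_j\}$. This is not a wall, since $i,j\notin\{a,b\}$. The component therefore contains a generic point with $x_i=x_j$. There $f_i=f_j$, contradicting $i\in G$ and $j\notin G$.

Each component thus allows at most one assignment of the heavy indices, so there are at most $\Gamma$ assignments.

*Step 3: the outer indices.* Fix one of these assignments as well. Let $\Omega'$ be the part of $\Omega$ where the heavy coordinates are within $1/20$ of their sites. Let $Y$ be the union of the components of $R\cap\Omega'$ that meet the box of a balanced labeling with this type and assignment. By (9), at each generic point of $Y$ all heavy indices are in $G$ and all light indices are not.

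Take such a point and an odd $k$ with $|k|<M$. Choose an index $u$ at the heavy site $10M+k$ and an index $v$ at the light site $10M+k+1$. The open window of radius $\rho$ around $x_u$ contains at least $h$ observations, and the one around $x_v$ contains fewer. In passing from the first window to the second, we lose only observations at the light site $-10M+k+1$. We gain every observation within $1/4$ of $30M+k$. The latter observations are therefore fewer than the former.

Call the $2M$ numbers $\pm(30M+k)$, with $k$ odd and $|k|<M$, *barriers*. Summing over $k$ and over both signs, a generic point of $Y$ has at most $n_0$ coordinates within $1/4$ of a barrier. Let $\mathcal H$ consist of the $2Mn$ hyperplanes on which one coordinate equals one barrier. Since generic points are dense in the open set $Y$, no point of $Y$ lies on more than $n_0$ members of $\mathcal H$.

Write $c(\cdot)$ for the number of components. An open subset $U$ of an affine space and a hyperplane $H$ satisfy
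$$c(U\setminus H)\le c(U)+c(U\cap H),$$
because each component of $U\cap H$ joins just one component on either side. By induction on the number of hyperplanes,
$$c\Big(Y\setminus\bigcup\mathcal H\Big)\le\sum_{\mathcal I\subset\mathcal H}c\Big(Y\cap\bigcap_{H\in\mathcal I}H\Big)\le(2Mn+1)^{n_0}\,\Gamma=2^{O(n\log\log n)}.$$
Here terms with $|\mathcal I|>n_0$ vanish. Every other term is at most $\Gamma$, because $Y$ is a union of components of $R\cap\Omega'$.

Any two outer sites of the same sign are separated by a barrier. Boxes with different assignments of the outer indices thus meet different components of $Y\setminus\bigcup\mathcal H$. Multiplying the bounds of the three steps proves the lemma. ∎

**The sample:** Put $X_i=P^{-1}(U_i)+\eta_i$, where $P^{-1}$ is the quantile function of $P$. The $U_i$ are uniform on $[0,1]$, the $\eta_i$ are uniform on $(-1/20,1/20)$, and all are independent. The adversary will only change some of the $U_i$. The labeling $\sigma_i=P^{-1}(U_i)$ is balanced as soon as
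$$\sup_{0\le u\le1}\big|\#\{i;\ U_i\le u\}-nu\big|\le\varepsilon n/4.\tag{10}$$

If $t<\sqrt nL$, we replace nothing. Then (10) holds with probability $1-O(1/n)$ by the Dvoretzky–Kiefer–Wolfowitz inequality.

If $t\ge\sqrt nL$, divide $[0,1]$ into $K=\lceil t^2/(nL^2)\rceil$ equal cells, and note that $n/K\ge L^2/2$. Apply Chernoff's bound on a grid of mesh $1/n$. With probability $1-O(1/n)$, the count in every subinterval of a cell is within $\Delta=O(\sqrt{nL/K})$ of its expectation.

On this event, the adversary moves points from overfull to underfull cells until cell $j$ holds $[jn/K]-[(j-1)n/K]$ of them. The points are chosen and redistributed at random, without regard to their indices. This takes at most $K(\Delta+1)=O(t/\sqrt L)\le t$ replacements. Afterwards the left side of (10) is at most
$$2\Delta+2=O(nL^{3/2}/t)\le\varepsilon n/4.$$
Outside this event nothing is replaced.

In both cases the final labeling is exchangeable, independent of the $\eta_i$, and balanced with probability $1-O(1/n)$.

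*Proof of Proposition 2.* It suffices to consider deterministic algorithms. Condition on balanced site counts $n_s$. The labeling is then uniform among $n!/\prod_s n_s!$ possibilities. Each heavy or outer site has $n_s\le n/M$, so
$$\frac{n!}{\prod_s n_s!}\ge e^{-n}\prod_s(n/n_s)^{n_s}\ge e^{-n}M^{n-n_0}=2^{\,n\log M-O(n)}.$$

The sample has a density, so it almost surely reaches an open leaf. By Lemma 3, each open leaf of depth at most $nL$ has probability at most $2^{-H_0}$, where
$$H_0=n\log M-O(n\log\log n)\le nL.$$
The open leaves belong to a binary tree, so at most $2^{H_0-n}$ of them have depth at most $H_0-n$. With conditional probability at least $1-2^{-n}$, the algorithm therefore makes more than $H_0-n$ comparisons. Averaging over the counts and using (7) completes the proof. ∎

*Proof of the lower bound in Proposition 3.* Suppose that an algorithm for sorted arrays makes $T$ readings and comparisons at this sample. If $ET>n$ there is nothing to prove. Otherwise, running it on top of the procedure in (3) computes $S$ from unsorted data with at most $n\log(ET+1)+O(n)$ expected comparisons. Proposition 2 now gives
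$$\log(ET+1)\ge\log(\sqrt n+t)-O(\log\log n).\qquad∎$$

## 6. COMPUTATION COSTS

Table 2 lists the minimax expected costs for three levels of contamination.

Table 2: Cost of computing $S_n$ at a least favorable $t$-contaminated sample.

| replaced observations | comparisons, unsorted data (leading term) | time, sorted data (up to powers of $\log n$) |
|---|---|---|
| $0\le t\le\sqrt n$ | $\frac12\,n\log n$ | $\sqrt n$ |
| $t=[n^\kappa]$, $\frac12<\kappa<1$ | $\kappa\,n\log n$ | $n^\kappa$ |
| $t$ proportional to $n$ | $n\log n$ | $n$ |

In the decision tree model, the order $n\log n$ obtained by Croux and Rousseeuw thus cannot be lowered uniformly over distributions, even for clean data. Their initial sort is optimal to first order in the worst case. For i.i.d. data it can be improved by a factor of two, and no larger factor holds uniformly over distributions.

**Remark:** These statements are asymptotic. We have not optimized the powers of $\log n$, and we claim no gain in running time at ordinary sample sizes. The lower bounds do not cover algorithms that may err, or that use operations such as rounding to address buckets. We also leave open whether a single distribution, not depending on $n$, attains the constant $\frac12$.
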